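\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Rows}{\mathcal{R}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\qq}{\mathbf{q}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\rank}{rank}

\title{Deep Nonlinear Networks with a Gated Last Layer:\\ All Local Minima Are Global Unless the Rank Collapses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
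We study networks made of an arbitrary trainable backbone followed by one gated layer, such as a SwiGLU layer, under a convex loss that need not be differentiable. For almost every training set of $N$ samples with scalar targets, a local minimum is global whenever the input Jacobian of the gates has rank at least $\sqrt{2N}$ at the samples. The depth and size of the backbone play no role. We determine the exact rank threshold, and show that without gating the required rank grows linearly in $N$. For several architectures that prevent rank collapse, all local minima are global at every depth and at width $O(\sqrt N)$.
\end{abstract}

\section{Introduction}

A deep network with a gated last layer first maps an input $\xx\in\R^d$ to a feature vector $\hh(\xx)\in\{1\}\times\R^D$, whose constant entry supplies the biases. We call this map the \emph{backbone}. The network then outputs
\begin{equation}\label{net}
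\hat\yy(\xx)=B\hh(\xx)+A\big[(U\hh(\xx))\odot\gv(\xx)\big]\in\R^K,
\qquad \gv(\xx)=\sigma\big(W\hh(\xx)\big)\in\R^m,
\end{equation}
where $\sigma$ and the product $\odot$ act entrywise. The entries of $\gv$ are the \emph{gates}. The sigmoid, SiLU, GELU and identity activations give the GLU, SwiGLU, GEGLU and bilinear layers \citep{dauphin,shazeer}. A training set $Z=(\xx_i,\yy_i)_{i=1}^N\in\R^{N(d+K)}$ defines the objective
\begin{equation}\label{loss}
\Loss=\sum_{i=1}^N\ell_i\big(\hat\yy(\xx_i)-\yy_i\big).
\end{equation}
In regression $\yy_i$ is the target. In classification $\ell_i$ encodes the label, and $\yy_i$ is a shift of the logits that can be taken as small as desired.

Every layer is trained. The matrices $B$ and $U$ are unconstrained. We collect $W$, $A$ and the weights of the backbone in a vector $\omega$, which ranges over a closed subanalytic set $\Omega$. This allows unconstrained weights, orthogonal weights and bounds on singular values.

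Deep linear networks are studied largely in the hope of learning whether depth creates sub-optimal local minima in nonlinear models like this one. \citet{lvb} showed that depth creates none in the linear case, for any differentiable convex loss, provided the hidden layers impose no rank constraint. We prove a nonlinear theorem in which a loss of rank is again the only obstruction.

The relevant rank is that of the gates as functions of the input. Say that the network has \emph{gate rank at least $\rho$} at $\xx$ if there is a subspace $T\subseteq\R^d$ such that the restrictions of $\hh$ and $\gv$ to $\xx+T$ are differentiable at $\xx$ and
\[
\dim\big\{(A^T\rr)\odot\partial_\vv\gv(\xx):\vv\in T\big\}\ge\rho\qquad\text{for every }\rr\neq0.
\]
For a smooth network with one output and nonzero output weights, the gate rank is simply the rank of the Jacobian of $\gv$. With $K$ outputs it is smaller by at most $K-1$, provided any $K$ columns of $A$ are independent. The subspace $T$ lets us treat inputs that lie on a kink of a ReLU network.

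Call a map \emph{tame} if it is continuous and has a subanalytic graph. Finite compositions of real-analytic functions and maxima are tame. This covers convolutions, attention, layer normalization, pooling, the usual activations, and the squared, hinge and cross-entropy losses. We use two hypotheses.
\begin{enumerate}[label=(\roman*)]
\item The backbone is tame as a function of $(\xx,\omega)$, the activation $\sigma$ is tame and locally Lipschitz, and each $\ell_i:\R^K\to\R$ is tame and convex.
\item The gate rank is at least $\rho$ at each training input, where $\binom{\rho+2}{2}\ge KN$.
\end{enumerate}

\begin{theorem}\label{main}
Assume (i). For almost every training set, every local minimizer of \eqref{loss} that satisfies (ii) is a global minimizer. In fact, it minimizes each $\ell_i$ over all of $\R^K$.
\end{theorem}

Any $\rho\ge\sqrt{2KN}-1$ is enough. For a million scalar targets, for instance, rank $1413$ suffices. In the analytic case we also show that every other critical point satisfying (ii) has a direction of negative curvature. For one output, the threshold in (ii) is exact.

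\begin{theorem}\label{sharp}
Let $K=1$, $\rho\ge1$ and $\binom{\rho+2}{2}<N$. There are a network satisfying (i) and a nonempty open set of training sets on which the squared error has a sub-optimal local minimizer with gate rank $\rho$ at every input.
\end{theorem}

For many architectures the rank condition can be read off the weight matrices, or dropped entirely.

\begin{corollary}\label{cor}
Assume (i), let $K=1$ and fix $A=(1,\dots,1)$. The following hold for almost every training set.
\begin{enumerate}[label=(\alph*)]
\item Let $m\ge2\sqrt N$, and let $\sigma$ be differentiable with at most one critical point. A local minimizer is global if, at each training input, $\hh$ is differentiable and the Jacobian of $\xx\mapsto W\hh(\xx)$ has rank $m$.
\item Let $\sigma(t)=t$, let $W$ be unconstrained, and let $\min\{D,m-2\}\ge\sqrt{2N}$. If $\hh$ has a Jacobian of rank $D$ for all inputs and weights, then all local minima are global.
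\end{enumerate}
\end{corollary}

Part (a) covers sigmoid, SiLU and GELU gates. Take a fully connected tanh or softplus backbone of any depth, with widths $d\ge\dots\ge D\ge m\ge2\sqrt N$. A local minimum is then global as soon as $W$ and the backbone matrices, without their bias columns, have full rank. If these matrices are constrained to have orthonormal rows, or only to have least singular value at least some $\varepsilon>0$, then \emph{all} local minima are global. This includes minima on the boundary of the constraint. Part (b) needs no constraint on any weight. It applies to reversible backbones \citep{gomez}, which compose maps $(z_1,z_2)\mapsto(z_2,z_1+G(z_2))$ with arbitrary smooth tame networks $G$.

Earlier theorems for deep nonlinear networks mostly need a layer with about $N$ units. \citet{gori} treat pyramidal networks with full-rank weights and linearly independent inputs. \citet{nguyen} replace independence of the inputs by a hidden layer of width $N-1$ and a non-degenerate Hessian. Width $N$ also removes bad valleys and basins \citep{venturi,li}. Width alone does not remove sub-optimal local minima \citep{ding,zimmermann}, and \citet{ding} ask for conditions, such as a random perturbation of the targets, that do. Theorem \ref{main} provides such conditions.

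Results below width $N$ have typically required a shallow network, frozen features or a weaker conclusion. Quadratic networks with one hidden layer have no sub-optimal minima at width $2d$ \citep{soltanolkotabi}, or at width about $\sqrt{2N}$ with a randomly perturbed regularizer \citep{du}. \citet{ge} add a frozen random layer, and \citet{fiat} freeze the gates. \citet{soudry} reach width of order $\sqrt N$ in deep leaky ReLU networks, for differentiable minima, by giving each neuron independent noise on each sample. \citet{karhadkar} treat most activation regions of a ReLU network. For arbitrary backbones, \citet{shamir} compares local minima with linear predictors, while \citet{liang} remove bad minima by adding a neuron and a penalty to the objective. Theorem \ref{main} combines an arbitrary trained backbone, the unmodified objective and width of order $\sqrt N$. In exchange it needs one gated layer, generic data and an input dimension $d\ge\rho$.

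The proof starts from an observation of \citet{lvb}: a small change of weights that preserves the training outputs also preserves local minimality. They compare gradients with respect to the \emph{weights} at the resulting minimizers. We compare gradients with respect to the \emph{data}, and this removes the backbone from the argument. The supporting tools are the classical envelope argument \citep{milgrom} and the generic regularity of tame optimization problems \citep{dil}. The final count resembles the rank bound for factored semidefinite programs \citep{boumal}.

\section{Proof of Theorem 1}

The output \eqref{net} is linear in $(B,U)$, and the main step of the proof uses nothing else about the architecture. We therefore consider any tame model
\begin{equation}\label{model}
f(\xx;\theta)=f_0(\xx;\omega)+F(\xx;\omega)\,\uu,\qquad\theta=(\omega,\uu)\in\Omega\times\R^n,
\end{equation}
where $F$ is a $K\times n$ matrix, together with the objective
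\[
\Loss(\theta;Z)=\sum_{i=1}^N\ell_i\big(f(\xx_i;\theta)-\yy_i\big).
\]
We omit $\omega$ when it is fixed. Directional derivatives $\partial_\vv$ are two-sided and are taken in the input. A \emph{second-order critical point} is a critical point with positive semidefinite Hessian.

\begin{theorem}\label{general}
Let $f_0$ and $F$ be tame, and let each $\ell_i$ be tame and convex. For almost every $Z$, the following holds at every local minimizer of $\Loss(\cdot\,;Z)$. Either $f(\xx_i;\theta)-\yy_i$ minimizes $\ell_i$ for every $i$, or there are a nonempty set $S$ of samples and nonzero vectors $\rr_i\in\R^K$, $i\in S$, such that
\begin{align}
\sum_{i\in S}\rr_i^TF(\xx_i)&=0,\label{dep}\\
\rr_i^T\partial_\vv F(\xx_i)&\in\Rows.\label{tan}
\end{align}
Here $\Rows$ is the span of the rows of the matrices $F(\xx_j)$ with $j\in S$. The inclusion \eqref{tan} holds for every $i\in S$ and every direction $\vv$ along which $f_0$ and $F$ have derivatives at $\xx_i$.

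If $f_0$, $F$ and the $\ell_i$ are analytic and $\Omega$ is an analytic submanifold, the same holds at every second-order critical point.
\end{theorem}

Relation \eqref{dep} gives $\dim\Rows<KN$, while \eqref{tan} forces $\Rows$ to contain many tangent vectors. Theorem \ref{main} follows by counting them.

\begin{proof}[{\bf Proof of Theorem 1}]
Suppose that a local minimizer satisfies (ii) and falls under the second alternative of Theorem \ref{general}. Let $\uu$ be the $(K+m)\times(D+1)$ matrix obtained by stacking $B$ on $U$, and identify linear functionals of $\uu$ with matrices of the same size. For $\mathbf c\in\R^K$, the functional $\mathbf c^TF(\xx)$ is then
\[
\qq_{\mathbf c}(\xx)\,\hh(\xx)^T,\qquad
\qq_{\mathbf c}(\xx):=\begin{bmatrix}\mathbf c\\(A^T\mathbf c)\odot\gv(\xx)\end{bmatrix}.
\]
For $i\in S$ write $\hh_i=\hh(\xx_i)$ and $\qq_i=\qq_{\rr_i}(\xx_i)$, and let $T_i$ be the subspace supplied by (ii). By \eqref{tan},
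\begin{equation}\label{members}
\qq_i\hh_i^T\in\Rows\qquad\text{and}\qquad
(\partial_\vv\qq_i)\,\hh_i^T+\qq_i\,(\partial_\vv\hh_i)^T\in\Rows\quad\text{for all }\vv\in T_i.
\end{equation}
The vectors $\partial_\vv\qq_i$ span at least $\rho$ dimensions. Their first block is zero, so their span does not contain $\qq_i$, whose first block is $\rr_i\ne0$.

We first show that $\mathcal H=\mathrm{span}\{\hh_i:i\in S\}$ is large. Every matrix in $\Rows$ has its rows in $\mathcal H$. Since $\qq_i\neq0$, it follows from \eqref{members} that $\partial_\vv\hh_i\in\mathcal H$. As $\sigma$ is locally Lipschitz, $\partial_\vv\hh_i=0$ implies $\partial_\vv\qq_i=0$. The vectors $\partial_\vv\hh_i$ therefore span at least $\rho$ dimensions. Their first entry is $0$ and that of $\hh_i$ is $1$, so $\dim\mathcal H\ge\rho+1$.

Relabel the samples so that $1,\dots,\rho+1$ belong to $S$ and $\hh_1,\dots,\hh_{\rho+1}$ are independent. Choose vectors $\ee_1,\dots,\ee_{\rho+1}$ with $\hh_l^T\ee_k=\delta_{kl}$, and define
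\[
\Rows_l=\{M\in\Rows:M\ee_k=0\text{ for all }k<l\},\qquad1\le l\le\rho+2.
\]
For $l\le\rho+1$, the map $M\mapsto M\ee_l$ on $\Rows_l$ has kernel $\Rows_{l+1}$. Its image contains $\qq_l$, because $\qq_l\hh_l^T\in\Rows_l$. Now restrict $\vv\in T_l$ by the $l-1$ linear conditions $(\partial_\vv\hh_l)^T\ee_k=0$ for $k<l$. The second matrix in \eqref{members} then lies in $\Rows_l$, and it is mapped to $\partial_\vv\qq_l$ plus a multiple of $\qq_l$. The image thus has dimension at least $1+\rho-(l-1)$. Summing over $l$ gives
\[
KN>\dim\Rows\ge\sum_{l=1}^{\rho+1}(\rho+2-l)=\binom{\rho+2}{2},
\]
which contradicts (ii).
\end{proof}

\begin{proof}[{\bf Proof of Corollary 1}]
(a) The gates may sit at a zero of $\sigma'$, so we argue directly from the second alternative of Theorem \ref{general}. Put $\mathbf t=W\hh(\xx)\in\R^m$, and regard the samples in $S$ as points $\mathbf t$. For any affine functions $\alpha_0,\dots,\alpha_m$, the function
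\[
\psi(\mathbf t)=\alpha_0(\mathbf t)+\sum_{k=1}^m\alpha_k(\mathbf t)\,\sigma(t_k)
\]
has the form $F(\xx)\uu$. The Jacobian of $\xx\mapsto\mathbf t$ is onto at each sample. By \eqref{tan}, every such $\psi$ that vanishes on $S$ therefore has zero gradient on $S$.

Taking $\psi=\alpha_0$ shows that $S$ affinely spans $\R^m$. We claim that the set $S_k$ of points of $S$ with $\sigma'(t_k)\ne0$ does so too. This is clear if $\sigma'$ has no zero, so let $t_*$ be its zero. The set $S_k$ is nonempty because $S$ spans. If a nonconstant affine function $\alpha$ vanished on $S_k$, then $\psi=\alpha\cdot(\sigma(t_k)-\sigma(t_*))$ would vanish on $S$. Its gradient on $S_k$ would be $(\sigma(t_k)-\sigma(t_*))\nabla\alpha$, which is nonzero by Rolle's theorem. This proves the claim.

Let $p=\lceil m/2\rceil$, and consider $\psi=\sum_{k=1}^p\alpha_k\sigma(t_k)$ with each $\alpha_k$ depending only on $t_{p+1},\dots,t_m$. There are $p(m-p+1)>N$ coefficients, so some nonzero choice makes $\psi$ vanish on $S$. For $k\le p$ we then have $\partial\psi/\partial t_k=\alpha_k\sigma'(t_k)=0$ on $S$. Each $\alpha_k$ vanishes on $S_k$, and hence identically, a contradiction.

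(b) The gated term is the quadratic form $\hh^TU^TW\hh$. In a small open neighborhood of a local minimizer, every pair $(U,W)$ that gives the same form is again part of a local minimizer. Choose such a pair with $\rank W$ maximal, and suppose that $\rank W<\min\{m-1,D+1\}$.

There are orthonormal $\lambda,\mu\in\R^m$ with $\lambda^TW=\mu^TW=0$. Adding a small matrix $\mu\mathbf c^T$ to $U$ leaves $U^TW$ unchanged, so we may assume that $\mu^TU$ lies outside the row space of $W$. For small $\varepsilon\neq0$ set
\[
W'=W+\varepsilon(\lambda\mu^T-\mu\lambda^T)U.
\]
The quadratic form is unchanged because $U^T(W'-W)$ is antisymmetric. The row space of $W'$ contains $\lambda^TW'=\varepsilon\mu^TU$, as well as the rows of $(I-\lambda\lambda^T-\mu\mu^T)W'=W$. This contradicts maximality.

Deleting the bias column lowers the rank of $W$ by at most one. The gate rank is therefore at least $\min\{m-2,D\}$, and Theorem \ref{main} applies. The original minimizer has the same loss, so it is global too.
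\end{proof}

It remains to prove Theorem \ref{general}. We need two standard facts about subanalytic sets. They follow from analytic cell decomposition and definable choice in the o-minimal structure $\R_{\rm an}$ \citep{dries}.

\begin{lemma}\label{tame}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $\Ball$ be a nonempty compact subanalytic set, and let $G:\Ball\times\R^k\to\R$ be tame. Then $z\mapsto\min_{\theta\in\Ball}G(\theta,z)$ is analytic outside a closed set of measure zero.
\item Let $E\subset\R^p\times\R^k$ be defined by a first-order formula involving polynomials and restrictions of analytic functions to compact boxes. If the projection of $E$ to $\R^k$ has positive measure, then there is an analytic map $\theta$ on a nonempty open subset of $\R^k$ with $(\theta(z),z)\in E$.
\end{enumerate}
\end{lemma}

\begin{proof}[{\bf Proof of Theorem 3}]
Let $\Ball$ range over the nonempty intersections of $\Omega\times\R^n$ with closed balls of rational center and radius. Define the local optimal values
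\[
V_\Ball(Z)=\min_{\theta\in\Ball}\Loss(\theta;Z).
\]
Call $Z$ \emph{regular} if every $V_\Ball$ is analytic near $Z$, and each partial gradient $\nabla_{\yy_i}V_\Ball$ is either nonzero at $Z$ or identically zero near $Z$.

\begin{claim}
Almost every $Z$ is regular.
\end{claim}
\begin{proof}
By Lemma \ref{tame}(a), $V_\Ball$ is analytic on an open set of full measure. On each component of this set, $\nabla_{\yy_i}V_\Ball$ vanishes either everywhere or on a null set. There are countably many sets $\Ball$ and countably many components.
\end{proof}

Fix a regular $Z$ and a local minimizer $\hat\theta=(\hat\omega,\hat\uu)$. Choose a rational ball with $\hat\theta$ in its interior, small enough that $\hat\theta$ minimizes $\Loss(\cdot\,;Z)$ over the corresponding set $\Ball$. Write $V=V_\Ball$ and set
\[
\rr_i=-\nabla_{\yy_i}V(Z),\qquad S=\{i:\rr_i\ne0\}.
\]
By regularity, on a box around $Z$ the function $V$ does not depend on the $\yy_i$ with $i\notin S$.

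Suppose first that $S$ is empty. If $Z'$ is obtained from $Z$ by a small change of the $\yy_i$, then
\[
\Loss(\hat\theta;Z')\ge V(Z')=V(Z)=\Loss(\hat\theta;Z).
\]
Each residual $f(\xx_i;\hat\theta)-\yy_i$ is therefore a local minimizer of $\ell_i$, and a global one by convexity. This is the first alternative.

From now on let $S$ be nonempty. For $\xi\in\R^n$ define
\[
\theta_\xi=(\hat\omega,\hat\uu+\xi),\qquad Z_\xi=\big(\xx_i,\;\yy_i+F(\xx_i)\xi\big)_{i=1}^N.
\]
These two changes cancel in every residual, so
\begin{equation}\label{cancel}
\Loss(\theta_\xi;Z_\xi)=\Loss(\hat\theta;Z)=V(Z).
\end{equation}
For small $\xi$ we have $\theta_\xi\in\Ball$, and hence $V(Z_\xi)\le V(Z)$. The derivative of $\xi\mapsto V(Z_\xi)$ must then vanish at $0$, which is \eqref{dep}.

To obtain \eqref{tan} we compare the networks $\theta_\xi$ with $\xi\in\Rows^\perp$, that is, with $F(\xx_i)\xi=0$ for all $i\in S$.

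\begin{claim}\label{same}
For small $\xi\in\Rows^\perp$ we have $V(Z_\xi)=\Loss(\theta_\xi;Z_\xi)$ and $\nabla V(Z_\xi)=\nabla V(Z)$.
\end{claim}
\begin{proof}
The training sets $Z_\xi$ and $Z$ differ only in the $\yy_i$ with $i\notin S$. So $V$ and its gradient take the same values at both. The first equality now follows from \eqref{cancel}.
\end{proof}

\begin{claim}\label{envelope}
Let $\xi\in\Rows^\perp$ be small, and suppose that $f(\cdot\,;\theta_\xi)$ has a derivative along $\vv$ at $\xx_i$. Then
\begin{equation}\label{env}
\rr_i^T\partial_\vv f(\xx_i;\theta_\xi)=\nabla_{\xx_i}V(Z)^T\vv.
\end{equation}
\end{claim}
\begin{proof}
Form a curve $Z(t)$ through $Z_\xi$ by adding to its $i^{\rm th}$ sample the vector
\[
\big(t\vv,\;f(\xx_i+t\vv;\theta_\xi)-f(\xx_i;\theta_\xi)\big).
\]
The residuals of $\theta_\xi$ stay fixed along this curve. By Claim \ref{same},
\[
V(Z(t))\le\Loss(\theta_\xi;Z(t))=\Loss(\theta_\xi;Z_\xi)=V(Z(0)).
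\]
The function $t\mapsto V(Z(t))$ is differentiable at $0$ and has a maximum there, so its derivative vanishes. The chain rule and the identity $\nabla V(Z_\xi)=\nabla V(Z)$ give \eqref{env}.
\end{proof}

The right side of \eqref{env} does not depend on $\xi$. Subtracting the case $\xi=0$ gives $\rr_i^T\partial_\vv F(\xx_i)\,\xi=0$ for all small $\xi\in\Rows^\perp$, and by linearity for all $\xi\in\Rows^\perp$. This is \eqref{tan}, and the statement about local minimizers is proved.

We turn to second-order critical points in the analytic case. Let $\rr_i$ now be the gradient of $\ell_i$ at the $i^{\rm th}$ residual, and again let $S=\{i:\rr_i\neq0\}$. If $S$ is empty, the first alternative holds by convexity. Otherwise \eqref{dep} is the equation $\nabla_\uu\Loss=0$.

Suppose that, for a set of $Z$ of positive measure, \eqref{tan} fails at some second-order critical point. Cover the parameters and the data by countably many compact coordinate boxes, and apply Lemma \ref{tame}(b). We obtain an analytic family $\theta(Z)$ of such points, defined on an open set. After shrinking this set we may assume that $S$ is constant on it. Define
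\[
V(Z)=\Loss(\theta(Z);Z),\qquad G(\theta,Z)=\Loss(\theta;Z)-V(Z).
\]
Since $\theta(Z)$ is critical, $\nabla V(Z)=\nabla_Z\Loss(\theta(Z);Z)$. In particular $V$ is again locally independent of the $\yy_i$ with $i\notin S$. Moreover, $G$ and its gradient vanish on the graph of $Z\mapsto\theta(Z)$. At a point $(\hat\theta,Z)$ of this graph, the Hessian of $G$ is therefore the quadratic form
\[
(\dot\theta,\dot Z)\longmapsto\big(\dot\theta-\theta'(Z)\dot Z\big)^T\,\nabla^2_\theta\Loss\;\big(\dot\theta-\theta'(Z)\dot Z\big),
\]
which is positive semidefinite.

Let $\xi\in\Rows^\perp$. Along the line $t\mapsto(\theta_{t\xi},Z_{t\xi})$, the residuals, $V$ and $\nabla V$ are all constant for small $t$. So $G$ vanishes on this line. Its direction is a null vector of a positive semidefinite Hessian, and hence lies in the kernel of that Hessian. Consequently
\[
0=\frac{d}{dt}\Big|_{t=0}\nabla_{\xx_i}G(\theta_{t\xi},Z_{t\xi})^T\vv
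=\frac{d}{dt}\Big|_{t=0}\rr_i^T\partial_\vv f(\xx_i;\theta_{t\xi})
=\rr_i^T\partial_\vv F(\xx_i)\,\xi.
\]
Thus \eqref{tan} holds at $\hat\theta$, contrary to the choice of the family.
\end{proof}

\section{Concluding Remarks}

We close by testing the hypotheses of Theorem \ref{main} one at a time, and by recording what the proof gives beyond it.

First, the theorem does not extend to all critical points. Take the fully connected network described after Corollary \ref{cor}, with the squared error and with $d$ exceeding the first hidden width by $N$. The first weight matrix can have orthonormal rows and still annihilate every difference $\xx_i-\xx_1$. All samples then share one feature vector. Setting $U=0$ and letting $B$ output the mean target gives a critical point with full-rank weights that fits nothing. So the rank condition does not make the training features independent, and convexity in $(B,U)$ alone cannot prove the theorem.

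Such points do not trap gradient flow. By the last part of Theorem \ref{general}, both Theorem \ref{main} and Corollary \ref{cor}(a) hold at all second-order critical points of an analytic problem. Bounded trajectories of an analytic gradient flow converge to a critical point \citep{loj}. The initial points whose limit has a negative Hessian eigenvalue form a null set \citep{bah}. Consider, for example, the tanh network with orthonormal weights, a SwiGLU last layer, width $m\ge2\sqrt N$ and the squared error. At any depth, for almost every training set and almost every initialization, its Riemannian gradient flow converges to zero loss unless it is unbounded. We have not excluded unbounded trajectories.

Second, the threshold cannot be lowered, and the following example proves Theorem \ref{sharp}. Let $D=m=\rho$, $d=\rho+1$ and $\sigma(t)=t$. Writing superscripts in parentheses for coordinates, take the backbone
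\[
\hh(\xx)=\big(1,\;x^{(1)}+p\,x^{(d)},\;x^{(2)},\dots,x^{(\rho)}\big),\qquad p=s^2-s^3,
\]
with the single weight $s\in\R$. The output is always a polynomial of degree at most two in the $\rho$ features. When $W=[0\;\;I]$ and $A=(1,\dots,1)$, all such polynomials occur and the gate rank is $\rho$. Let $e(p)$ be the least value of $\frac12\sum_i(\hat y(\xx_i)-y_i)^2$ over these polynomials.

Choose the first $\rho$ coordinates of the inputs so that no nonzero such polynomial vanishes on all of them. Since $N>\binom{\rho+2}{2}$, some nonzero $r\in\R^N$ is orthogonal to the values of every such polynomial. Set $x_i^{(d)}=r_i$ and $y_i=x_i^{(1)}-r_i$. At $p=0$ the best fit is the first nonconstant feature, with residual $r$. The function $e$ is analytic in $p$ and in the data near this point, and
\[
e'(0)=\sum_ir_i\,x_i^{(d)}=\|r\|^2>0.
\]
The inequality $e'(0)>0$ persists for all nearby training sets. As $p\ge0$ near $s=0$, the best fit at $s=0$ is a local minimizer. It is sub-optimal, because a weight $s$ slightly larger than $1$ gives a small negative $p$.

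Third, the training set must be generic. Use the same network with any $\rho\ge2$ and with $N=4$. Let $r=(1,-3,3,-1)$, $\xx_i=(i,0,\dots,0,r_i)$ and $y_i=i-r_i$. The features stay on a line for every $p$, so $e$ is the error of a quadratic fit in one variable. Again $e'(0)=\|r\|^2$, and we obtain a sub-optimal local minimizer that satisfies (ii).

Only the inputs need to be generic when each $\ell_i$ is differentiable and has no critical point, as for cross-entropy with hard labels. In that case fix the $\yy_i$, regard $V$ as a function of the inputs, and take $\rr_i=\nabla\ell_i$. Then $S$ contains every sample, and \eqref{dep} is the first-order condition. For small $\xi\in\Rows^\perp$, the function $\Loss(\theta_\xi;\cdot)-V$ attains its minimum at the given inputs, which yields \eqref{env}. Such a loss therefore has no local minimizer satisfying (ii).

Fourth, the gating is responsible for the square root. Consider the ungated network
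\[
\hat y(\xx)=b_0+\mathbf b^T\xx+\sum_{j=1}^da_j\tanh(\ww_j^T\xx+c_j).
\]
We show that, on an open set of training sets with $N=14d$, it has a sub-optimal local minimizer at which the hidden layer has Jacobian rank $N/14$ everywhere. The fourteen functions
\[
1,\qquad\lambda,\qquad\lambda^k\tanh^{(n)}(s\lambda)\quad(0\le k\le n\le2,\;s\in\{1,2\})
\]
of $\lambda$ are linearly independent. Indeed, $\tanh^{(n)}(s\lambda)$ has infinitely many complex poles of order $n+1$, and the two values of $s$ give disjoint sets of poles. Choose points $\lambda_1,\dots,\lambda_{14}$ on which these functions remain independent. We can then find numbers $r_l$ with $\sum r_l=\sum r_l\lambda_l=0$ such that
\[
\chi(s,c)=\sum_{l=1}^{14}r_l\tanh(s\lambda_l+c)
\]
has value zero, gradient zero and identity Hessian at both $(1,0)$ and $(2,0)$.

Place inputs at the positions $\lambda_l$ on each coordinate axis. Let $a_j=1$, $c_j=b_0=0$ and $\mathbf b=0$. Let $\ww_j$ have $j^{\rm th}$ entry $2$ and all other entries $1$, so that the $\ww_j$ are independent. Choose targets so that the residual at position $\lambda_l$ is $\tau r_l$, where $\tau>0$. Up to a constant, half the squared error of any other network is
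\[
\tfrac12\|\Delta\hat y\|^2+\tau\sum_{j=1}^da_j\sum_{k=1}^d\chi\big(w_j^{(k)},c_j\big),
\]
where $\Delta\hat y$ is the change in the training outputs. Both terms have zero gradient and positive semidefinite Hessian at the chosen point. The second Hessian is definite in the variables $(\ww_j,c_j)$. With those fixed, the first is definite in the remaining variables, because $1$, $\lambda$, $\tanh\lambda$ and $\tanh2\lambda$ are independent on the $\lambda_l$. The point is thus a non-degenerate local minimizer. It is sub-optimal for large $\tau$, since the double sum takes negative values. Both properties survive small changes of the data.

Finally, the skip term and the biases in \eqref{net} matter little. Suppose we drop them and add any tame term $f_0(\xx;\omega)$ that is differentiable in $\xx$, such as the residual stream of a transformer block. If $(A^T\rr)\odot\gv(\xx_i)\neq0$ for all $i$ and all $\rr\neq0$, then $\qq_i\neq0$ still holds. The same count gives $\dim\mathcal H\ge\rho$ and $\dim\Rows\ge\binom{\rho+1}{2}$, so one more unit of rank suffices. What the proof does need is that the output be affine in $U$ and that each sample be processed separately. It does not cover a normalization after the gated layer, batch normalization, or weight decay on $(B,U)$. It also leaves open whether a standard unconstrained SwiGLU network can have a rank-collapsed sub-optimal minimum on generic data.

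\end{document}
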